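\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\II}{{\mathbb{I}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\osc}{\operatorname{osc}}
\def\Pr{\mathop{\rm Pr}\nolimits}

\begin{document}
\title{Uniform discrete copulas scale to \\
bridged Brownian sheets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_n$ be the matrix of upper left partial sums of a uniformly random
$n \times n$ permutation matrix.
Freire, Saldanha and Tomei proved that $X_n$, once centered,
divided by $\sqrt{n}$ and interpolated,
can be coupled with a bridged Brownian sheet
so that their uniform distance tends to zero in probability.
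We give a short, self-contained proof.
The coupling comes from one application of Lindeberg's replacement argument,
with Gaussian noise placed on dyadic rectangles.
No central limit theorem is quoted and no tightness estimate is needed.
\end{abstract}

\section{Introduction}
\label{sect:intro}

The \textit{discrete copula} of a permutation $\pi$ of $\{1, \ldots, n\}$
is the matrix
\[ C_{a,b} = \#\{ i \le a \,:\, \pi(i) \le b \}, \qquad 0 \le a, b \le n. \]
It determines $\pi$, so the set $\cS_n$ of such matrices has $n!$ elements.
If $X_n$ is uniform in $\cS_n$, its entry $X_{n,a,b}$ has mean $ab/n$.
Keeping the notation of \cite{FST}, we write $\II = [0,1]$ and let
$\by_n: \II^2 \to \RR$ be the function which satisfies
\[ \by_n\left(\frac{a}{n}, \frac{b}{n}\right) =
\frac{1}{n} \left( X_{n,a,b} - \frac{ab}{n} \right) \]
and is affine in each variable on each of the $n^2$ squares of side $1/n$
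determined by these points.

The \textit{Brownian sheet} $f_\ast$ is the continuous centered Gaussian
process on $\II^2$ with covariance $\min(u,u') \min(v,v')$.
We tie it down one variable at a time:
\begin{equation}
\label{eq:bridge}
k(u,v) = f_\ast(u,v) - v f_\ast(u,1), \qquad
f(u,v) = k(u,v) - u\, k(1,v).
\end{equation}
Here $k$ is the \textit{Kiefer process} and $f$, which vanishes
on $\partial \II^2$, is the \textit{bridged Brownian sheet}.
Our purpose is to give a simpler proof of the following result,
Theorem 1.1 of Freire, Saldanha and Tomei \cite{FST}.

\begin{thm}
\label{theo:main}
For each $n$ there is a probability space $\Omega_n$ carrying both
a uniformly distributed element $X_n$ of $\cS_n$ and
a bridged Brownian sheet $f$, in such a way that, for every $\epsilon > 0$,
\[ \lim_{n \to \infty}
\Pr\left[ \left\| \sqrt{n}\;\by_n - f \right\|_{C^0} > \epsilon \right] = 0. \]
\end{thm}

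The proof in \cite{FST} derives local limit theorems on growing grids
from Stirling's formula, turns them into a coupling by means of Voronoi cells,
and fills the gaps in the grid with a H\"older estimate.
Convergence in distribution, with a slightly different interpolation,
had been obtained by Chapuy \cite{Chapuy}.
It is also the independent case of the limit theorem for
empirical copulas (see \cite{Ruschendorf}, \cite{FRW}, \cite{Segers}),
and this is the shortest earlier route known to us.
There one takes $\pi$ to be the ranks of an independent sample,
which reduces the problem to a Donsker theorem in two parameters
(see \cite{BW}).
Three tasks remain: a finite dimensional central limit theorem,
an equicontinuity estimate for the discrete process
(by chaining or maximal inequalities),
and a representation theorem which converts weak convergence into a coupling.

We keep the use of ranks and replace these three tasks by one estimate.
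Before ranking, the rows of our matrix are independent,
each with a single nonzero entry.
We describe the matrix by its sums over dyadic rectangles.
In these coordinates a centered row has Euclidean length $O(\log n)$.
Gaussian noise of size slightly above $n^{1/3}$ in each coordinate
is then enough to hide, in total variation,
the replacement of all $n$ rows by Gaussian ones.
An upper left partial sum involves only $O(\log^2 n)$ coordinates,
so the noise is negligible at scale $\sqrt{n}$,
for all partial sums at once.

The ingredients are not new.
The replacement argument is Lindeberg's \cite{Lindeberg}.
Lemmas \ref{lem:swap} and \ref{lem:couple} are a simple form of
Yurinskii's coupling (\cite{Yurinskii}, \cite{LeCam});
for versions in the maximum norm, see \cite{CMU}.
Splitting partial sums into dyadic blocks goes back to Rademacher and Menshov,
and putting independent noise on the blocks is the binary tree mechanism
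of differential privacy (\cite{DNPR}, \cite{CSS}).
Proposition \ref{prop:rows} is a weak form of the strong approximations
in \cite{Kiefer} and \cite{KMT}.
Closest in method are the applications of Yurinskii's coupling
to empirical processes (\cite{DP}, \cite{LeCam}, \cite{CMU}),
where the usual plan is to couple on a net
and to bound oscillations separately.
Our contribution is the remark that, in dyadic coordinates,
the grid can be so fine that no oscillations are left to bound.

\medskip

Section \ref{sect:noise} couples a sum of short independent vectors
with a Gaussian sum.
Section \ref{sect:boxes} applies this to dyadic rectangles,
and Section \ref{sect:ranks} deduces Theorem \ref{theo:main}.
These three sections use none of the works just cited.
Section \ref{sect:rate} records the rate of convergence given by the proof.

\section{Gaussian noise}
\label{sect:noise}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms
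on $\RR^d$.
In this section $\xi_1, \ldots, \xi_n$ are independent centered random vectors
in $\RR^d$, defined on a probability space $(\Omega', P')$,
with $|\xi_i| \le L$.
On a second space $(\Omega'', P'')$ we have independent centered Gaussian
vectors $\gamma_1, \ldots, \gamma_n$, where $\gamma_i$ has the same
(possibly singular) covariance matrix as $\xi_i$.
Set $S = \sum_i \xi_i$ and $T = \sum_i \gamma_i$.
Let $Z$ be a standard normal vector in $\RR^d$, independent of all these.
Fix $\sigma > 0$ and let $g$ be the density of $\sigma Z$.

The point of the first lemma is that $d$ does not appear in the bound.

\begin{lem}
\label{lem:swap}
For every Borel set $A \subseteq \RR^d$,
\[ \big| \Pr[S + \sigma Z \in A] - \Pr[T + \sigma Z \in A] \big|
\le \frac{2nL^3}{\sigma^3}. \]
\end{lem}

\begin{proof}
Let $\phi(x) = \Pr[x + \sigma Z \in A] = \int_A g(w-x)\,dw$,
a smooth function with bounded derivatives;
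we must bound $|E\phi(S) - E\phi(T)|$.
For a unit vector $e$ and $\zeta = \langle Z, e \rangle$,
differentiation under the integral sign gives
\[ \partial_e^3 \phi(x) =
\sigma^{-3}\, E\left[ (\zeta^3 - 3\zeta)\, \one_A(x + \sigma Z) \right]. \]
Since $E(\zeta^3 - 3\zeta)^2 = 6$, we have $|\partial_e^3\phi| \le 3/\sigma^3$.
Hence $\phi(x+h)$ differs from its second order Taylor polynomial at $x$
by at most $|h|^3/(2\sigma^3)$.

Take the two families to be independent of each other and let
\[ H_i = \xi_1 + \cdots + \xi_{i-1} + \gamma_{i+1} + \cdots + \gamma_n, \]
so that
\[ E\phi(S) - E\phi(T) =
\sum_{i=1}^n \big( E\phi(H_i + \xi_i) - E\phi(H_i + \gamma_i) \big). \]
Expand both terms of the $i$-th summand at $H_i$.
The vectors $\xi_i$ and $\gamma_i$ are independent of $H_i$
and have the same first and second moments,
so the two Taylor polynomials have the same expectation.
The summand is therefore at most
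$(E|\xi_i|^3 + E|\gamma_i|^3)/(2\sigma^3)$ in absolute value.
Any two coordinates $x, y$ of $\gamma_i$ satisfy
$E[x^2y^2] \le (Ex^4\, Ey^4)^{1/2} = 3\, Ex^2\, Ey^2$, whence
\[ E|\gamma_i|^4 \le 3 \left( E|\gamma_i|^2 \right)^2
= 3 \left( E|\xi_i|^2 \right)^2 \le 3L^4. \]
Thus $E|\gamma_i|^3 \le 3L^3$, and each summand contributes at most
$2L^3/\sigma^3$.
\end{proof}

We now make the two noisy sums equal, and then remove the noise.

\begin{lem}
\label{lem:couple}
There is a probability measure on $\Omega' \times \Omega''$,
with marginals $P'$ and $P''$, such that for all $t > 0$
\[ \Pr\big[\, |S - T|_\infty > 2\sigma t \,\big] \le
\frac{2nL^3}{\sigma^3} + 4d\, e^{-t^2/2}. \]
\end{lem}

\begin{proof}
The vectors $S + \sigma Z$ and $T + \sigma Z$ have positive densities
$p(w) = E g(w - S)$ and $q(w) = E g(w - T)$.
Let $m = \min(p,q)$ and $\delta = 1 - \int m$.
Lemma \ref{lem:swap} with $A = \{p > q\}$ gives $\delta \le 2nL^3/\sigma^3$.
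With probability $1 - \delta$, draw $V = W$ from the density $m/(1-\delta)$;
otherwise draw $V$ and $W$ independently from
$(p-m)/\delta$ and $(q-m)/\delta$.
Then $V$ has density $p$ and $W$ has density $q$.

Given $V$ and $W$, draw $\omega' \in \Omega'$ and $\omega'' \in \Omega''$
independently from the probability measures
\[ \frac{g(V - S(\omega'))}{p(V)}\, P'(d\omega'), \qquad
\frac{g(W - T(\omega''))}{q(W)}\, P''(d\omega''). \]
The pair $(\omega', V)$ has law $g(w - S(\omega'))\, P'(d\omega')\, dw$.
Thus $\omega'$ has law $P'$ and $V - S$ has density $g$.
Likewise, $\omega''$ has law $P''$ and $W - T$ has density $g$.
If $|S - T|_\infty > 2\sigma t$, then either $V \ne W$ or one of the $2d$
coordinates of $V - S$ and $W - T$ exceeds $\sigma t$ in absolute value.
The first event has probability at most $\delta$,
and each of the others at most $2e^{-t^2/2}$.
The law of $(\omega', \omega'')$ is the required measure.
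\end{proof}

\section{Dyadic boxes}
\label{sect:boxes}

Given $n$, define integers $L$, $N$ and a real number $\epsilon_n$ by
\[ N = 2^{L-1}, \qquad n^3 \le N < 2n^3, \qquad
\epsilon_n = 4 L^4 n^{-1/6}. \]
Since $L$ has order $\log n$, we have $L \to \infty$ and $\epsilon_n \to 0$.
Let $G = \{0, \frac{1}{N}, \frac{2}{N}, \ldots, 1\}$.
Take independent uniform variables $U_1, \ldots, U_n$ in $(0,1)$ and set
\[ R_a(v) = \#\{ i \le a \,:\, U_i \le v \}, \qquad 0 \le a \le n. \]
For $v \in G$, these are the upper left partial sums of the $n \times N$ matrix
whose $i$-th row has a single $1$, in column $\lceil N U_i \rceil$.

\begin{prop}
\label{prop:rows}
For each $n$, the sample $(U_1, \ldots, U_n)$ and a Brownian sheet $f_\ast$
can be defined on a common space $\Omega_n$ so that,
with probability tending to $1$,
\begin{equation}
\label{eq:rows}
\left| \frac{R_a(v) - av}{\sqrt{n}} - k\left(\frac{a}{n}, v\right) \right|
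\le \epsilon_n
\qquad \textrm{for all } a \in \{0, \ldots, n\},\; v \in G.
\end{equation}
\end{prop}

\begin{proof}
For $1 \le i \le n$ and $v \in \II$, let
\[ \alpha_i(v) = \one[U_i \le v] - v, \qquad
\beta_i(v) = \sqrt{n} \left( k\left(\tfrac{i}{n}, v\right) -
k\left(\tfrac{i-1}{n}, v\right) \right). \]
The left side of (\ref{eq:rows}) is
$n^{-1/2} \big| \sum_{i \le a} (\alpha_i(v) - \beta_i(v)) \big|$.
The processes $\alpha_i$ are independent and centered, vanish at $0$,
and have covariance $\min(v,v') - vv'$.
The same is true of the Gaussian processes $\beta_i$, because
by (\ref{eq:bridge}) the covariance of $k$ is $\min(u,u') (\min(v,v') - vv')$.

A \textit{dyadic interval} is a set
$\{j_0 + 1, \ldots, j_1\} \subseteq \{1, \ldots, N\}$
whose length $j_1 - j_0$ is one of $1, 2, 4, \ldots, N$ and divides $j_0$.
For each of these $L$ lengths, the dyadic intervals of that length
partition $\{1, \ldots, N\}$.
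A \textit{box} is a product $I \times J$ of two dyadic intervals;
the number of boxes is $d = (2N-1)^2 < 4^L$.
Define $\xi_i \in \RR^d$, with one coordinate for each box, by
\[ \xi_i(I \times J) = \one[i \in I]
\left( \alpha_i\left(\tfrac{j_1}{N}\right) -
\alpha_i\left(\tfrac{j_0}{N}\right) \right),
\qquad J = \{j_0 + 1, \ldots, j_1\}. \]
Define $\gamma_i$ from $\beta_i$ by the same formula,
so that $\xi_i$ and $\gamma_i$ have the same covariance matrix.

We claim that $|\xi_i| \le L$.
Fix one of the $L$ intervals $I$ containing $i$,
and one of the $L$ possible lengths of $J$, say $hN$.
Among the $1/h$ corresponding coordinates of $\xi_i$,
one equals $1 - h$ and the others equal $-h$.
Their squares add up to $1 - h \le 1$, which proves the claim.

Let $\Omega'$ and $\Omega''$ be the spaces carrying the sample and the sheet.
Let $\Omega_n$ be their product, with the measure given by
Lemma \ref{lem:couple} for $\sigma = n^{1/3} L^{3/2}$,
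and take $t = 2L^{1/2}$.
Outside an event of probability at most $2L^{-3/2} + 4 (4/e^2)^L$,
which tends to $0$, we have $|S - T|_\infty \le 4 n^{1/3} L^2$.

Finally, let $v = j/N$.
The binary expansions of $a$ and $j$ split each of
$\{1, \ldots, a\}$ and $\{1, \ldots, j\}$ into at most $L$ dyadic intervals,
and hence split their product into at most $L^2$ boxes.
The sum of the coordinates of $S - T$ over these boxes telescopes to
$\sum_{i \le a} (\alpha_i(v) - \beta_i(v))$.
Its absolute value is at most $4 n^{1/3} L^4 = \epsilon_n \sqrt{n}$.
\end{proof}

\section{Ranks}
\label{sect:ranks}

With high probability no column of the $n \times N$ matrix above contains
two $1$'s, and deleting its empty columns leaves a permutation matrix.
It remains to follow (\ref{eq:rows}) through this operation.
We write $\osc_f(r)$ for the maximum of $|f(x) - f(x')|$
over $x, x' \in \II^2$ with $|x - x'|_\infty \le r$.

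\begin{proof}[Proof of Theorem \ref{theo:main}]
Take $\Omega_n$ from Proposition \ref{prop:rows}
and define $f$ by (\ref{eq:bridge}).
Let $\pi(i) = R_n(U_i)$ be the rank of $U_i$.
The $U_i$ are exchangeable and almost surely distinct,
so $\pi$ is a uniform permutation; let $X_n$ be its discrete copula.
Since $\pi(i) \le R_n(v)$ if and only if $U_i \le v$,
for $b = R_n(v)$ we have $X_{n,a,b} = R_a(v)$, and therefore
\begin{equation}
\label{eq:ranks}
\sqrt{n}\;\by_n\left(\frac{a}{n}, \frac{b}{n}\right) =
\frac{R_a(v) - av}{\sqrt{n}} - \frac{a}{n}\cdot\frac{R_n(v) - nv}{\sqrt{n}}.
\end{equation}

The probability that some interval $(\frac{j-1}{N}, \frac{j}{N}]$
contains two of the $U_i$ is at most $\binom{n}{2}/N \le 1/n$.
We work on the event, of probability tending to $1$,
that this does not happen and that (\ref{eq:rows}) holds.
As $v$ runs through $G$, the count $R_n(v)$ then goes from $0$ to $n$
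in steps of $0$ or $1$.
Thus every $b \in \{0, \ldots, n\}$ equals $R_n(v)$ for some $v \in G$.
For this $v$ and all $a$,
\[ \left| \sqrt{n}\;\by_n\left(\frac{a}{n}, \frac{b}{n}\right) -
f\left(\frac{a}{n}, v\right) \right| \le 2\epsilon_n, \qquad
\left| \frac{b}{n} - v \right| \le
\frac{\|k\|_{C^0} + \epsilon_n}{\sqrt{n}}. \]
The first inequality follows from
(\ref{eq:bridge}), (\ref{eq:rows}) and (\ref{eq:ranks});
the second follows from the case $a = n$ of (\ref{eq:rows}).

The value of $\by_n$ at any point of $\II^2$ is a convex combination of its
values at the corners of a square of side $1/n$ containing that point.
Consequently,
\begin{equation}
\label{eq:final}
\left\| \sqrt{n}\;\by_n - f \right\|_{C^0} \le 2\epsilon_n + \osc_f(r_n),
\qquad r_n = \frac{1}{n} + \frac{\|k\|_{C^0} + \epsilon_n}{\sqrt{n}}.
\end{equation}
This bound depends only on $n$ and $f_\ast$.
For each fixed continuous $f_\ast$ it tends to $0$,
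by uniform continuity of $f$.
As the law of $f_\ast$ is the same on every $\Omega_n$,
the bound tends to $0$ in probability.
\end{proof}

\section{A rate of convergence}
\label{sect:rate}

Continuity is the only regularity of the Brownian sheet used so far.
It is classical that its paths are almost surely H\"older continuous on $\II^2$
with any exponent below $1/2$ (see \cite{Khoshnevisan}).
With this fact, (\ref{eq:final}) becomes quantitative.

\begin{cor}
\label{cor:rate}
There is an absolute constant $K$ such that,
on the spaces $\Omega_n$ constructed above,
\[ \lim_{n \to \infty} \Pr\left[ \left\| \sqrt{n}\;\by_n - f \right\|_{C^0}
> K n^{-1/6} \log^4 n \right] = 0. \]
\end{cor}

\begin{proof}
For almost every fixed $f_\ast$ we have $r_n = O(n^{-1/2})$ and
\[ \osc_f(r_n) = O(r_n^{1/3}) = O(n^{-1/6}) = o(\epsilon_n). \]
Hence, with probability tending to $1$, inequality (\ref{eq:final}) holds
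and its right side is at most $3\epsilon_n = 12 L^4 n^{-1/6}$.
Now use $L \le 3\log_2 n + 2$.
\end{proof}

For comparison, the final bound in Section 5 of \cite{FST}
has order $n^{-3/200}$.
We do not claim that the exponent $1/6$ is optimal:
the much harder construction of \cite{KMT} allows an error
of order $n^{-1/2} \log^2 n$ in (\ref{eq:rows}).

\end{document}
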